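# Polynomial-time recovery and dissolution robustness of large, homogeneous and separated fixed point clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given that finds exactly, in any dataset, all Mahalanobis fixed point clusters with three properties: they contain a fixed proportion $w$ of the data, they satisfy a checkable homogeneity condition, and they are separated from the other points by a sufficiently large constant in squared Mahalanobis distance. This constant does not depend on the dimension $p$. The running time is polynomial, with an exponent depending on $w$ and the homogeneity constant. After arbitrary points have been added, the clusters are still recovered approximately if they keep the proportion $w$. Homogeneity holds with high probability for samples of size $p^{O(1/w^2)}$ from distributions that, after standardization, have a bounded Poincaré constant or independent components with bounded moments. The main step is a list-decodable covariance estimator that needs no anti-concentration assumption.

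## 1 Introduction

A fixed point cluster (FPC; Hennig (2002, 2003, 2005), Hennig and Christlieb (2002)) is a data subset that consists precisely of its own non-outliers. Nothing is assumed about the rest of the data. Hennig (2009) states the aim of FPC analysis as finding all substantial FPCs. This is attempted by iterating from heuristically chosen starting sets, with no guarantee of success. The same paper bounds the dissolution point of one-dimensional FPCs in terms of the number of points near their border, and its notion of isolation robustness requires a homogeneity condition that the definition leaves open.

The present paper proposes a homogeneity condition for arbitrary dimension. Under it, all large FPCs with an empty border zone of constant width can be found exactly in polynomial time. The resulting method can be given a dissolution point arbitrarily close to 1.

The closest earlier work concerns list-decodable covariance estimation. There, a proportion $w$ of the data is a sample, the rest is arbitrary, and a list containing a rough estimate is sought. Ivkov and Kothari (2022) solve this problem for distributions with sum-of-squares certificates of anti-concentration and hypercontractivity, such as the normal distribution. Bakshi et al. (2024) give anti-concentration certificates of quasi-polynomial size for some further distributions. Diakonikolas et al. (2023) give a spectral algorithm whose estimate may be far too wide in a few directions. Storozhenko (2026) estimates log-concave covariances under a small proportion of outliers.

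Theorem 3 below gives two-sided bounds in polynomial time without any anti-concentration, certified or not. Theorem 1 turns these rough estimates into the clusters themselves. Unlike in Ivkov and Kothari (2022), adversarial deletions are not treated. The constants are large, and no claim of practical efficiency is made.

Section 2 introduces the concepts. Section 3 contains the results and examples, and Section 4 the proofs.

## 2 Separation, homogeneity and dissolution

### 2.1 Fixed point clusters and their border

Let $\mathbf{x}_n=\{x_1,\ldots,x_n\}$ be a dataset in $\mathbb{R}^p$, whose points are distinguished by their indexes. For $C\subseteq\mathbf{x}_n$, let $E_C$ and $\mathrm{Var}_C$ refer to the uniform distribution on $C$, with mean $m_C$ and covariance matrix $S_C$. Only subsets with non-singular $S_C$ are considered. Put

$$d^2_{m,S}(x)=(x-m)'S^{-1}(x-m),\qquad d_C^2=d^2_{m_C,S_C}.$$

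$C$ is a **Mahalanobis FPC** with cutoff $c$ if $C=\{x\in\mathbf{x}_n: d_C^2(x)\le c\}$. Since $E_Cd_C^2=p$, the cutoff is at least $p$.

**Definition 1.** For $G>0$, the **border count** of $C$ is

$$k_G(C)=\min_c\Big(|\{x\in C: d_C^2(x)>c\}|+|\{x\in\mathbf{x}_n\setminus C: d_C^2(x)<c+G\}|\Big).$$

Thus $k_G(C)=0$ means that $C$ is an FPC for all cutoffs in some interval $[c,c+G)$. For any FPC with cutoff $c$, the border count is at most the number of points with $c-G<d_C^2\le c$.

### 2.2 Homogeneity

A distribution is called standardized if it has mean $0$ and covariance matrix $I$. The Euclidean (Frobenius) norm of a matrix or tensor is $\|\cdot\|$, and $\nabla^jf$ is the tensor of $j$th derivatives of $f$.

**Definition 2.** $C$ is **$(q,K)$-homogeneous** if, in coordinates that standardize $C$, every polynomial $f$ of degree at most $q$ satisfies

$$\mathrm{Var}_Cf\le K\sum_{j=1}^q\|E_C\nabla^jf\|^2. \tag{1}$$

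The same definition applies to distributions.

The condition is affine invariant. It compares two quadratic forms in $f$, so it can be checked in polynomial time for fixed $q$. The standard normal distribution satisfies it with $K=1$, because there $\mathrm{Var}f=\sum_{j\ge1}\|E\nabla^jf\|^2/j!$.

**Proposition 1.** *Let $q\ge2$, and let $P$ be a standardized distribution on $\mathbb{R}^p$ such that either*

*(a) its coordinates are independent, with moments of order $4q$ at most $B$, or*

*(b) $\mathrm{Var}_Pf\le B\,E_P|\nabla f|^2$ for all smooth $f$.*

*There is $K=K(q,B)$ such that $P$ is $(q,K)$-homogeneous, and so is an i.i.d. sample of size $m$ from $P$ with probability at least $1-Kp^{4q}/m$.*

Case (a) includes discrete distributions. Case (b) includes every class of log-concave distributions with a dimension-free Poincaré constant. Kannan, Lovász and Simonovits (1995) conjectured such a constant for all of them, but this is not used here.

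### 2.3 The dissolution point

A clustering method $E$ maps a dataset to a collection of possibly overlapping subsets. Let $\mathbf{x}_{n+g}$ arise from $\mathbf{x}_n$ by adding $g$ points. For $C\subseteq\mathbf{x}_n$ put

$$\gamma(C,D)=\frac{|C\cap D|}{|C\cup D|},\qquad \gamma^*(C,\mathbf{x}_{n+g})=\max_{D\in E(\mathbf{x}_{n+g})}\gamma(C,D\cap\mathbf{x}_n).$$

Following Hennig (2008, 2009), the **dissolution point** $\Delta(E,\mathbf{x}_n,C)$ is the smallest value of $g/(|C|+g)$ for which some $\mathbf{x}_{n+g}$ gives $\gamma^*\le\frac12$. For a randomized method, the points are added before the method is run, and $\gamma^*\le\frac12$ is required to have probability at least $\frac12$.

## 3 Results

Fix $w,\epsilon\in(0,1)$ and $K\ge1$, and put $q=4\lceil w^{-2}\rceil$. Constants, including those in $O(\cdot)$, may depend on $w,\epsilon,K$, but never on $n$, $p$ or the data. A subset $C\subseteq\mathbf{x}_n$ is called **substantial** if it is $(q,K)$-homogeneous and $|C|\ge wn$.

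Algorithms use exact real arithmetic, eigendecompositions at their usual polynomial cost, and uniform and normal random numbers.

### 3.1 Recovery and dissolution robustness

**Theorem 1.** *There are constants $G,M,N$ and a randomized clustering method $E$, using $O(n^6p^N)$ operations, such that the following holds for every dataset with probability at least $1-e^{-n}$. For every substantial $C$ there is $D\in E(\mathbf{x}_n)$ with*

$$|C\triangle D|\le M\,k_G(C).$$

*In particular, $E(\mathbf{x}_n)$ contains every substantial $C$ with $k_G(C)=0$.*

Size, homogeneity and border count can be checked. Discarding the sets that fail leaves precisely the substantial FPCs with $k_G(C)=0$.

The required separation becomes very mild in high dimensions. Since the cutoff is at least $p$, it suffices that no further point enters when the ellipsoid of the FPC is inflated by a factor $1+O(1/p)$.

**Theorem 2.** *$E$ and $G$ in Theorem 1 can be chosen so that the following also holds, for every $\mathbf{x}_{n+g}$, with probability at least $1-e^{-n}$. Every $(q,K)$-homogeneous $C\subseteq\mathbf{x}_n$ with $|C|\ge w(n+g)$ satisfies*

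$$\gamma^*(C,\mathbf{x}_{n+g})\ge1-\epsilon-\frac{k_G(C)}{|C|},$$

*where $k_G(C)$ is computed in the original dataset. Consequently, if $\epsilon<\frac12$, every substantial $C$ with $k_G(C)=0$ and $|C|\ge2wn$ has $\Delta(E,\mathbf{x}_n,C)>1-2w$.*

The added points may lie anywhere, including the interior of the cluster and its border zone. The set that represents $C$ afterwards need not be an FPC of the enlarged dataset.

### 3.2 Estimation without separation

For a vector $m$ and a positive definite matrix $S$, expressed in coordinates that standardize $C$, let

$$\rho_C(m,S)=|m|+\|S-I\|+\|S^{-1}-I\|.$$

**Theorem 3.** *(a) There are constants $M_0,N$ and a randomized algorithm that computes $O(np^N)$ pairs $(m,S)$ in $O(n^4p^N)$ operations such that, for every dataset, with probability at least $1-e^{-n}$, every substantial $C$ has $\rho_C(m,S)\le M_0$ for one of the pairs.*

*(b) Let $h>0$. Consider only those substantial $C$ for which, in coordinates that standardize $C$, every slab $\{|a'x-t|\le h\}$ with $|a|=1$ contains at most $w|C|/4$ points of $C$. For these, the list can be reduced in polynomial time to at most $2/w$ pairs, with $M_0$ replaced by a constant that also depends on $h$.*

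By Proposition 1, the theorems apply to samples of size $p^{O(1/w^2)}$, even if the other points are chosen after seeing the sample. The statistical query lower bounds of Diakonikolas, Kane and Stewart (2017) indicate that this exponent has to grow as $w\to0$, already for normal clusters.

**Example 1.** In the contamination model behind FPCs (Becker and Gather (1999), Hennig (2009)), there is no gap at all. Let $C$ be a sample from $N_p(0,I)$ conditioned on $|x|^2\le c=\chi^2_{p;1-\alpha}$, with $|C|\ge wn$. Let all other points be arbitrary subject to $|x|^2>c$. Here $\alpha$ is fixed, and constants may depend on it.

The conditioned distribution has covariance matrix $s^2I$, with $s$ bounded away from $0$. Its Poincaré constant is at most $1$ (Brascamp and Lieb (1976)). If $|C|/p^{4q}\to\infty$, then with probability tending to 1, $C$ is substantial for a suitable $K$, and $|m_C|+\|S_C-s^2I\|\le1/p$. In that case $d_C^2=|x|^2/s^2+O(1)$ on $C$, and $d_C^2\ge c/s^2-O(1)$ off $C$.

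Only points of $C$ with $|x|^2\ge c-O(1)$ therefore contribute to the border count. The $\chi^2_p$-density is $O(p^{-1/2})$ for $p\ge2$, so $k_G(C)=O(|C|/\sqrt p)$ with probability tending to 1. Theorem 1 yields a cluster with Jaccard similarity $1-O(p^{-1/2})$ to $C$, although the outliers may be the large majority.

**Example 2.** Homogeneity cannot be dropped. Take the $4p$ points $\pm e_i,\pm\delta e_i$, where the $e_i$ are the unit vectors. Let $C$ consist of all points $\pm\delta e_i$ and any choice of pairs $\pm e_i$. Then $|C|\ge n/2$, $d_C^2\le2p$ on $C$, and $d_C^2\ge p/\delta^2$ off $C$. For small $\delta$ there are thus $2^p$ large FPCs with $k_G(C)=0$.

**Example 3.** The list in Theorem 3(a) cannot have bounded length. Let the dataset be $\{-1,-\delta,\delta,1\}^p$. Require $r$ specified coordinates to equal $\pm\delta$. This gives $\binom pr$ subsets of proportion $2^{-r}$, all homogeneous by Proposition 1(a). For small $\delta$ they have border count $0$, and no pair $(m,S)$ is close to two of them.

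## 4 Proofs

Several devices come from earlier work:

- Filtering is due to Diakonikolas et al. (2016). Its branching version is due to Diakonikolas, Kane and Stewart (2018), and is used for quadratic forms by Diakonikolas et al. (2023).
- Pruning by the Paley–Zygmund inequality is from Ivkov and Kothari (2022).
- The polynomials in (2) are used under a Poincaré inequality by Liu and Li (2022).
- Random contraction of tensors is from Ma, Shi and Steurer (2016) and Schramm and Steurer (2017).
- Diakonikolas et al. (2025) improve directions through conditional moments, and Karmalkar, Klivans and Kothari (2019) bound the mass of slabs by polynomials.

The central step here is Lemma 2. It shows that, after filtering, the direction of *any* thin slab containing many points can be guessed with inverse polynomial probability. There is then no need to certify that such slabs are absent.

### 4.1 Polynomials

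Write $A[B]$ for the contraction of a symmetric tensor $A$ with a tensor $B$ of no larger order, so that $\|A[B]\|\le\|A\|\|B\|$. The Appell polynomials of a distribution $Q$ are the symmetric tensors $H_j(x)$ defined by the formal series

$$\frac{e^{t'x}}{E_Qe^{t'X}}=\sum_{j\ge0}\frac1{j!}\langle H_j(x),t^{\otimes j}\rangle. \tag{2}$$

Here $H_0=1$. If $Q$ is standardized, then $H_1=x$ and $H_2=xx'-I$. Taking expectations and derivatives in (2) gives, for symmetric $A$,

$$E_QH_j=0\quad(j\ge1),\qquad \nabla^i\langle A,H_j\rangle=\frac{j!}{(j-i)!}A[H_{j-i}]. \tag{3}$$

Every polynomial has the expansion

$$f=\sum_{j\ge0}\frac1{j!}\langle E_Q\nabla^jf,H_j\rangle, \tag{4}$$

because the difference of the two sides is a polynomial whose derivatives of all orders have mean zero.

Call $Q$ **$\Lambda$-regular** if $E_Q\langle A,H_j\rangle^2\le\Lambda\|A\|^2$ for all $A$ and $1\le j\le q$. By (4), this implies inequality (1) for $Q$, in the given coordinates, with constant $2\Lambda$.

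Let $\kappa_j$ be the cumulant tensors of $Q$. Multiplying (2) by $\xi'x$ and integrating gives $\kappa_j[\xi]=E_Q(\xi'X\,H_{j-1})$. If $Q$ is standardized and $\Lambda$-regular, the Cauchy–Schwarz inequality therefore gives, for unit vectors $\xi$ and events $F$,

$$\|\kappa_j[\xi]\|^2\le\Lambda\quad(2\le j\le q),\qquad \|E_Q(1_FH_j)\|^2\le\Lambda\quad(1\le j\le q). \tag{5}$$

**Proof of Proposition 1:** In this proof, constants depend on $q$ and $B$.

In case (b), (3) and induction give $E_P\langle A,H_j\rangle^2\le B^j(j!)^2\|A\|^2$. The Poincaré inequality also bounds all moments of the coordinates.

In case (a), each entry of $H_j$ is a product of centered polynomials in distinct coordinates. Two entries are uncorrelated unless they involve the same set of coordinates. Each row of the Gram matrix of the entries thus has at most $j^j$ non-zero elements, all bounded. So $P$ is $O(1)$-regular in both cases.

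There are at most $(p+1)^{2q}$ monomials of degree at most $2q$, and each has bounded variance. By Chebyshev's inequality, with probability $1-O(p^{4q}/m)$, all their sample means are within $p^{-q}/4$ of their expectations.

The Gram matrix of $H_j$ has at most $p^q$ rows. Each of its elements is a fixed polynomial in boundedly many of these moments. Passing from $P$ to the sample therefore changes its operator norm by $O(1)$, and the sample is $O(1)$-regular. Its covariance matrix is at least $I/2$, so standardizing it changes the constant in (1) by a factor of at most $2^q$. ∎

A quadratic means a polynomial of degree at most 2. Let $\|f\|_{m,S}$ be its $L^2$-norm under $N_p(m,S)$, and put $\|f\|_C=\|f\|_{m_C,S_C}$.

**Lemma 1.** *Let $C$ be $(q,K)$-homogeneous.*

*(a) Affine functions satisfy $E_C\ell^4\le5K(E_C\ell^2)^2$.*

*(b) Quadratics satisfy $E_Cf^2\le2K\|f\|_C^2$ and $E_Cf^4=O(\|f\|_C^4)$.*

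*(c) If $\rho_C(m,S)=O(1)$, the norms $\|\cdot\|_{m,S}$ and $\|\cdot\|_C$ agree on quadratics up to a constant factor. Moreover,*

$$d^2_{m,S}=d_C^2+\beta+f \tag{6}$$

*for a number $\beta$ and a quadratic $f$ with $\|f\|_C=O(\rho_C(m,S))$.*

**Proof:** Standardize $C$. For $\ell=a'x+a_0$ with $|a|^2+a_0^2=1$, (1) gives $\mathrm{Var}_C\ell^2\le4K|a|^2$. This proves (a).

Write $f=\langle A,xx'-I\rangle+a'x+a_0$ with $A$ symmetric, so that $\|f\|_C^2=2\|A\|^2+|a|^2+a_0^2$. Then (1) gives

$$E_Cf^2\le a_0^2+K(|a|^2+4\|A\|^2)\le2K\|f\|_C^2.$$

Also $E_C\|\nabla^if\|^2\le2\|f\|_C^2$ for $i=1,2$. The Leibniz rule and Cauchy–Schwarz give $\|E_C\nabla^j(f^2)\|\le2^{j+1}K\|f\|_C^2$. Applying (1) to $f^2$ proves (b).

Under $N_p(m,S)$, the mean and variance of $f$ are

$$a_0+a'm+\langle A,S+mm'-I\rangle\quad\text{and}\quad 2\|S^{1/2}AS^{1/2}\|^2+|S^{1/2}(2Am+a)|^2.$$

Hence $\|f\|_{m,S}=O(\|f\|_C)$. Exchanging the two normal distributions gives the converse. Finally, (6) holds with $f=\langle S^{-1}-I,xx'-I\rangle-2m'S^{-1}x$. ∎

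### 4.2 Guessing a thin slab

Let $h_j$ be the orthonormal Hermite polynomials and $l=q/4$. Define the classical Christoffel polynomials

$$\pi_t(s)=\Big(\frac1{\Phi(t)}\sum_{j=0}^{2l}h_j(s)h_j(t)\Big)^2,\qquad \Phi(t)=\sum_{j=0}^{2l}h_j(t)^2.$$

The identities $h_j'=\sqrt j\,h_{j-1}$ and $th_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ give $\Phi'(t)=2t\sum_{i=1}^lh_{2i-1}(t)^2$. Hence

$$\Phi(t)\ge\Phi(0)=(2l+1)\binom{2l}{l}4^{-l}>\sqrt l\ge1/w.$$

Put $\lambda=1/\Phi(0)<w$ and $w_1=(w+\lambda)/2$. For standard normal $Z$ and all $t$,

$$\pi_t\ge0,\qquad \deg\pi_t\le q,\qquad \pi_t(t)=1,\qquad E\pi_t(Z)\le\lambda. \tag{7}$$

**Lemma 2.** *For $\Lambda\ge1$ and $\theta\in(0,\frac12)$ there are constants $\sigma\in(0,1]$, $N_1$ and a randomized procedure with the following property. Given a standardized $\Lambda$-regular distribution $Q$ on $n$ points, it returns a unit vector $e$ in $O(np^{N_1})$ operations. If $v$ is a unit vector with $Q(|v'X-t_0|\le\sigma)\ge w_1$ for some $t_0$, then $|e-v|\le2\theta$ with probability at least $(2p)^{-N_1}$.*

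**Proof:** Since $E_Q(v'X)^2=1$, we have $|t_0|\le1+w_1^{-1/2}$. Put

$$\zeta=(w_1-\lambda)/3,\qquad R=2/\sqrt\zeta,\qquad R'=(1+w_1^{-1/2}+R)/\theta.$$

Choose $\sigma$ so that $\pi_t(s)\ge1-\zeta$ whenever $|t|\le R'$ and $|s-t|\le2\sigma/\theta$. Partition $[-R,R)$ into $\lceil2R/\sigma\rceil$ intervals $J$ of length at most $\sigma$.

The procedure improves a vector $a$, starting from $a=0$. Suppose that $r=|v-a|\in[\theta,1]$, and let $y=(v-a)/r$. Consider the boundedly many tensors

$$\kappa_j\quad(3\le j\le q),\qquad E_Q\big(1_J(a'X)H_j\big)\quad(1\le j\le q,\ \text{all }J). \tag{8}$$

They can be computed without knowing $v$.

*Claim 1: for a constant $\delta>0$, one of the tensors $T$ in (8) has $|\langle T,y^{\otimes j}\rangle|\ge\delta$.*

Let $t_J=(t_0-\inf J)/r$, so that $|t_J|\le R'$. If $|v'x-t_0|\le\sigma$ and $a'x\in J$, then $|y'x-t_J|\le2\sigma/\theta$. As $|a|\le2$, we have $Q(|a'X|\ge R)\le\zeta$. Therefore

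$$\sum_JE_Q\big(1_J(a'X)\pi_{t_J}(y'X)\big)\ge(w_1-\zeta)(1-\zeta)\ge\lambda+\zeta. \tag{9}$$

Suppose that the claim fails for some $\delta\le1$. The cumulants of $y'X$ of orders $3,\ldots,q$ are then at most $\delta$ in absolute value. So its moments up to order $q$ are within $O(\delta)$ of those of $Z$. By (4),

$$\pi_t(y'x)=\sum_{j=0}^qc_j(t)\langle y^{\otimes j},H_j(x)\rangle,\qquad c_j(t)=E_Q\pi_t^{(j)}(y'X)/j!.$$

Uniformly in $|t|\le R'$, we have $c_j(t)=O(1)$, and $c_0(t)\le\lambda+O(\delta)$ by (7). In (9), the terms with $j=0$ contribute at most $\lambda+O(\delta)$. Those with $j\ge1$ contribute $O(\delta)$, since the claim also fails for the second group in (8). For small $\delta$ this contradicts (9).

*Claim 2: from such a $T$ one can draw a unit vector $\xi$ with $\xi'y\ge\omega:=\delta/\sqrt{32\Lambda}$, with probability at least $(2p)^{-O(1)}$.*

Suppose that $T$ belongs to the second group. View it as a $p\times p^{j-1}$ matrix, with singular values $s_i$ and left singular vectors $\xi_i$. Then $\sum s_i^2\le\Lambda$ by (5), and $\sum s_i^2(\xi_i'y)^2=\|T[y]\|^2\ge\delta^2$. So some $i$ has $|\xi_i'y|\ge\omega$. Guess $i$ and the sign.

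Suppose that $T=\kappa_j$. Draw a tensor $U$ of order $j-2$ with independent standard normal entries, and form the symmetric matrix $T[U]=\sum_\alpha U_\alpha T_\alpha$. By (5), $\sum_\alpha T_\alpha^2\preceq\Lambda I$. The bound for Gaussian matrix series (Tropp (2015), Theorem 4.1.1) gives

$$E\|T[U]\|_{\rm op}\le\Big(2\Big\|\sum_\alpha T_\alpha^2\Big\|_{\rm op}\log(2p)\Big)^{1/2}\le\sqrt{2\Lambda\log(2p)}=:\psi.$$

Write $T[U]=sY+W$, where $s=\langle U,y^{\otimes(j-2)}\rangle$ and $Y=T[y^{\otimes(j-2)}]$. Then $s$ is standard normal and independent of $W$, and $E\|W\|_{\rm op}\le\psi$ by Jensen's inequality. With probability at least $(2p)^{-O(1)}$, both $\|W\|_{\rm op}\le2\psi$ and $s\ge8\psi/\delta$. In that event $\hat Y=T[U]/s$ satisfies $\|\hat Y-Y\|_{\rm op}\le\delta/4$.

Since $j\ge3$, (5) gives $\|Y\|^2\le\Lambda$. By Weyl's inequality, any singular value $s_i(\hat Y)>\delta/2$ has $s_i(Y)>\delta/4$, and hence

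$$s_i(\hat Y)\le2s_i(Y)\le8s_i(Y)^2/\delta.$$

These singular values sum to at most $8\Lambda/\delta$. For an orthonormal eigenbasis $(\xi_i)$ of $T[U]$, it follows that

$$\tfrac34\delta\le|y'\hat Yy|\le\tfrac12\delta+\frac{8\Lambda}\delta\max_i(\xi_i'y)^2.$$

Again some $i$ has $|\xi_i'y|\ge\omega$. Guessing $i$ and the sign proves Claim 2.

One step of the procedure chooses a tensor in (8) at random, draws $\xi$ from it, and replaces $a$ by $a+\omega\theta\xi$. With probability at least $(2p)^{-O(1)}$, this decreases $|v-a|^2$ by at least $2\omega^2\theta r-\omega^2\theta^2\ge\omega^2\theta^2$.

Perform $\lceil(\omega\theta)^{-2}\rceil$ steps. With probability at least $(2p)^{-O(1)}$, some iterate has $|v-a|<\theta$. Choose an iterate at random and return $e=a/|a|$, or any unit vector if $a=0$. ∎

### 4.3 Proof of Theorem 3

For weights $u\in[0,1]^n$, write $u(f)=\frac1n\sum_iu_if(x_i)$. The mass of a set is the value of $u$ at its indicator. To **downweight** by a score $s\ge0$ with $u(s)>0$ means

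$$u_i\leftarrow u_i\Big(1-\frac{s(x_i)}{\max\{s(x_j):u_j>0\}}\Big).$$

This sets at least one positive weight to zero, and

$$\frac{\text{mass lost by }C}{\text{total mass lost}}\le\frac{E_Cs}{u(s)}. \tag{10}$$

**Constants.** Put $\eta=\min\{w/(20K),(w-\lambda)/4\}$ and $B_0=1$. For $j=1,\ldots,q$, define successively

$$V_j=K(j!)^2\sum_{i=1}^j\Big(\frac2w\Big)^iB_{j-i}^2,\quad R_j^2=\frac{4V_j}{\eta w},\quad \Lambda_j=\frac{10R_j^2}\eta,\quad B_j=R_j+\sqrt{2\Lambda_j/w}.$$

Let $\Lambda=\max_jB_j^2$, $\nu=9w/(256(1+\Lambda))$ and $\theta^2=\eta\nu w/512$. Take $\sigma$ from Lemma 2, and put $\sigma_0=\min\{\eta\sigma^2,\eta\nu/64\}$.

**One run** starts with all weights equal to 1.

1. Stop if $u(1)<w/2$, or if $Q=u/u(1)$ has a singular covariance matrix. Otherwise use coordinates that standardize $Q$, and compute its Appell polynomials.

2. For $j=1,\ldots,q$ in turn, find $f=\langle A,H_j\rangle$ maximizing $u(f^2)$ over symmetric $A$ with $\|A\|=1$. Let $t_-$ be the smallest $t$ for which $\{f\le t\}$ has mass at least $w/4$. Let $t_+$ be the largest $t$ for which $\{f\ge t\}$ has mass at least $w/4$.
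   - (i) If $t_+-t_->2R_j$, set the weights to zero on $\{f\le t_-\}$ or on $\{f\ge t_+\}$, each with probability $\frac12$. Return to Step 1.
   - (ii) Otherwise, if $u((f-t_-)^2)>\Lambda_j$, downweight by $(f-t_-)^2$ and return to Step 1.
   - (iii) Otherwise, degree $j$ has passed.

3. When all degrees have passed, record the mean and covariance matrix of $Q$ in the original coordinates. Draw $e$ by Lemma 2, and draw $t$ uniformly from $[-\sqrt\Lambda-1,\sqrt\Lambda+1]$. Set the weights to zero on $\{|e'x-t|>\frac12\}$ and return to Step 1.

**Termination.** If degree $j$ passes, then $u(\langle A,H_j\rangle^2)\le\Lambda_j\|A\|^2$ for all $A$, because $u(f)=0$. So $Q$ is $\Lambda$-regular in Step 3.

In that step, $Y=e'X-t$ has $E_QY^2=1+t^2$ and $E_QY^4\le8(1+\Lambda)(1+t^2)^2$. The Paley–Zygmund inequality gives $Q(|Y|>\frac12)\ge9/(128(1+\Lambda))$. Thus Step 3 removes mass at least $\nu$, while Step 2(i) removes mass at least $w/4$.

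A run therefore has $O(1)$ random cuts and records $O(1)$ pairs. It returns to Step 1 at most $n$ times.

**Correctness.** Fix a substantial $C$. Call $u$ *faithful* if the mass lost so far by $C$ is at most $\eta$ times the total mass lost. Suppose that $u$ is faithful. Then $C$ has lost mass at most $\eta$.

For affine $\ell$ with $E_C\ell^2=1$, Lemma 1(a) and Cauchy–Schwarz give

$$u(\ell^2)\ge w\big(1-\sqrt{5K\eta/w}\big)\ge w/2.$$

Hence the run does not stop in Step 1. Let $b$ and $\Gamma$ be the mean and covariance matrix of $C$ in the current coordinates. The same bound gives $\Gamma\preceq(2/w)I$.

Suppose that degree $j$ is reached and $\|E_CH_i\|\le B_i$ for $i<j$. By (1), (3) and the bound on $\Gamma$, every $f=\langle A,H_j\rangle$ with $\|A\|=1$ has $\mathrm{Var}_Cf\le V_j$. The points of $C$ with $|f-E_Cf|>R_j$ thus have mass at most $\eta w/4$. Its other points have mass at least $w/2$. The three cases are as follows.

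- In case (i), one of the two sets lies in $\{|f-E_Cf|>R_j\}$. Removing it preserves faithfulness.
- If (i) does not apply, the definition of $t_\pm$ gives $t_--R_j\le E_Cf\le t_++R_j$. Hence $E_C(f-t_-)^2\le V_j+9R_j^2\le10R_j^2$. By (10), case (ii) preserves faithfulness.
- In case (iii), every unit $A$ satisfies $\frac w2(|E_Cf|-R_j)_+^2\le\Lambda_j$. Hence $\|E_CH_j\|\le B_j$, which continues the induction.

In Step 3, the cases $j=1,2$ give $|b|^2\le\Lambda$ and $\|\Gamma-I\|\le2\Lambda$. If $\Gamma\succeq\sigma_0I$, the recorded pair satisfies

$$\rho_C\le M_0:=\sqrt{\Lambda/\sigma_0}+2\Lambda+2\Lambda/\sigma_0.$$

Otherwise, some unit vector $v$ has $v'\Gamma v<\sigma_0$. Chebyshev's inequality gives $Q(|v'X-v'b|\le\sigma)\ge w-2\eta\ge w_1$. By Lemma 2, with probability at least $(2p)^{-O(1)}$, both $|e-v|\le2\theta$ and $|t-e'b|\le\frac14$. The mass that $C$ loses in Step 3 is then at most

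$$16\,e'\Gamma e\le32\sigma_0+256\theta^2/w\le\eta\nu,$$

so faithfulness is preserved.

Thus, until a pair with $\rho_C\le M_0$ is recorded, each of the $O(1)$ random cuts preserves faithfulness with conditional probability at least $(2p)^{-O(1)}$. Every run stops, and no run stops while it is faithful. So a run records such a pair with probability at least $(2p)^{-N_2}$, for a constant integer $N_2$.

Make $2n(2p)^{N_2}$ independent runs. They all fail for $C$ with probability at most $e^{-2n}$. A union bound over at most $2^n$ subsets proves (a).

**Part (b).** Consider two listed pairs. Let $\mu_1,\mu_2$ and $s_1,s_2$ be the means and standard deviations of a function $f$ under the corresponding normal distributions. For a large constant $R$, call the pairs *distant* if, after numbering them suitably, either

- some linear $f$ has $s_2>Rs_1$, or
- some quadratic $f$ has $(\mu_1-\mu_2)^2>R^2(s_1^2+s_2^2)$.

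Both conditions can be tested by linear algebra. For distant pairs, assign the region $\{|f-\mu_1|\le\sqrt R\,s_1\}$ to the first pair and its complement to the second.

Let $C$ be as in (b), and call a pair good if $\rho_C\le M_0$. By Lemma 1, a good pair $i$ has $E_C(f-\mu_i)^2=O(s_i^2)$. For large $R$, its region misses at most $w|C|/4$ points of $C$. This follows from the slab condition when $i=2$ and the first condition holds, and from Chebyshev's inequality otherwise.

Greedily select mutually distant pairs. If $\lfloor2/w\rfloor+1$ pairs are found, intersect the regions assigned to each of them. These intersections are disjoint, so one of them contains fewer than $wn/2$ points. The intersection of a good pair contains at least $|C|/2$ points, so the corresponding pair is not good. Delete it and start again.

The process ends with at most $2/w$ selected pairs, and every good pair is non-distant from one of them, say $(m,S)$. Standardize $C$. Failure of the first condition bounds the eigenvalues of $S$ above and below. Failure of the second bounds $|m|$, using linear $f$, and then $\|S-I\|$, using $f=x'Ax$. Hence $\rho_C(m,S)=O(1)$. ∎

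### 4.4 Proofs of Theorems 1 and 2

The method $E$ runs the algorithm of Theorem 3(a). It outputs the whole dataset and, for each listed pair $(m_0,S_0)$, the sets constructed in the two proofs below.

For the analysis, fix a substantial $C$ and a pair with $\rho_C(m_0,S_0)\le M_0$. Write $\|\cdot\|_0=\|\cdot\|_{m_0,S_0}$. By Lemma 1, there is a constant $M_1\ge1$ such that all quadratics satisfy

$$\|f\|_0^2\le M_1\|f\|_C^2,\qquad E_Cf^4\le M_1\|f\|_0^4.$$

Let $\mu(u)$ be the maximum of $u(\phi^2)$ over quadratics with $\|\phi\|_0=1$. To **clean** a set $T$ at level $L$, start with the indicator weights of $T$. While $\mu(u)>L$, downweight by $\phi^4$ for a maximizer $\phi$.

Since $u(\phi^4)\ge\mu(u)^2$, (10) shows that in each step

$$\text{mass lost by }C\le\frac{M_1}{\mu(u)^2}\cdot\text{total mass lost}. \tag{11}$$

**Proof of Theorem 1:** Put $L=\sqrt{2M_1}$ and $k=k_G(C)$, and let $c$ attain the minimum in Definition 1. The constant $G$ is chosen last. All $n$ possible values of $|C|$ are tried, so $|C|$ may be treated as known.

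A *round* takes a pair $(m,S)$ and a number $\tau>0$. Put $z_0=5M_1L\tau$. Clean every sublevel set of $d^2_{m,S}$ in $\mathbf{x}_n$ at level $L$. Take the weights $u$ from the smallest sublevel set for which

$$u(1)\ge|C|/n-9K\tau-2z_0. \tag{12}$$

Output $D=\{x_i:u_i\ge\frac12\}$. Pass the mean and covariance matrix of $u/u(1)$ to the next round, together with $\tau/2$. Stop if no set satisfies (12), or if this matrix is singular.

Call a round *valid* if $\tau\ge k/n$ and (6) holds with $\|f\|_C^2\le G^2\tau$. We show that a valid round satisfies

$$\frac1n\sum_i|u_i-1_C(x_i)|\le M_2\tau,\qquad M_2=9K+20M_1L. \tag{13}$$

Let $T^*=\{x\in\mathbf{x}_n:d^2_{m,S}(x)\le c+\beta+G/2\}$. Apart from the $k$ points counted in Definition 1, all points of $C\triangle T^*$ have $|f|\ge G/2$. Lemma 1(b) gives $|C\setminus T^*|/n\le9K\tau$. For any weights $u$ supported on $T^*$, the mass $z$ outside $C$ satisfies

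$$z\le\frac kn+\frac{4u(f^2)}{G^2}\le5M_1\tau\max\{\mu(u),L\}. \tag{14}$$

Consider a step in the cleaning of $T^*$. By (11), the mass lost by $C$ is at most $(L/\mu(u))^2$ times the decrease of $z$. By (14), this factor is at most $\min\{1,(z_0/z)^2\}$, evaluated before the step. This function is non-increasing in $z$. The total loss of $C$ during cleaning is therefore at most

$$\int_0^\infty\min\{1,(z_0/z)^2\}\,dz=2z_0.$$

So $T^*$ satisfies (12), and the selected sublevel set is contained in $T^*$. By (14), its cleaned weights put mass at most $z_0$ outside $C$. Together with (12), this bounds the left side of (13) by $9K\tau+4z_0=M_2\tau$.

By (13) and Cauchy–Schwarz, every quadratic $\phi$ satisfies

$$\Big|u(\phi)-\frac{|C|}nE_C\phi\Big|\le\sqrt{M_2\tau\,\big(E_C\phi^2+u(\phi^2)\big)}=O(\sqrt\tau\,\|\phi\|_C).$$

Standardize $C$ and apply this to $1$, $a'x$ and $\langle A,xx'-I\rangle$. If $\tau$ is at most a small constant $\tau^*$, the new pair is non-singular and has $\rho_C=O(\sqrt\tau)$. By Lemma 1(c), it satisfies (6) with $\|f\|_C^2\le M_3\tau$. Neither $\tau^*$ nor $M_3$ depends on $G$.

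Start with $(m_0,S_0)$ and $\tau=\tau^*$. Choose $G$ so large that $G^2\ge2M_3$ and $G^2\tau^*$ exceeds the constant bound of Lemma 1(c) on the initial $\|f\|_C^2$. By induction, all rounds with $\tau\ge k/n$ are valid. End after the first round with $\tau\le1/(4M_2n)$.

By (13), a valid round has $|C\triangle D|\le2M_2n\tau$. There are three cases.

- If $k=0$, the last round gives $|C\triangle D|\le\frac12$, so $D=C$.
- If $0<k\le\tau^*n$, the last valid round has $\tau<2k/n$, so $|C\triangle D|\le4M_2k$.
- If $k>\tau^*n$, then $|C\triangle\mathbf{x}_n|\le k/\tau^*$.

There are $O(np^N)$ starting pairs, $n$ values of $|C|$, $O(\log n)$ rounds and at most $n+1$ sublevel sets per round. Each cleaning has at most $n$ steps, each of cost $O(np^{O(1)})$. This gives the stated running time after enlarging $N$. ∎

**Proof of Theorem 2:** For each listed pair, $E$ also cleans the whole dataset at a constant level $L'$ with $4M_1/L'^2\le\epsilon w$. With the resulting weights, it outputs all sets

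$$D_t=\{x_i:u_i\ge\tfrac12,\ d^2_{m_0,S_0}(x_i)\le t\}.$$

Apply this to $\mathbf{x}_{n+g}$, in which $C$ is substantial. Use (6) for $(m_0,S_0)$, so that $\|f\|_C=O(1)$. Let $c$ attain $k_G(C)$ in $\mathbf{x}_n$, and take $t=c+\beta+G/2$. Every point of $C\triangle(D_t\cap\mathbf{x}_n)$ belongs to one of three groups:

- the $k_G(C)$ points counted in Definition 1;
- the points of $C$ with $u_i<\frac12$, of which there are at most $2M_1(n+g)/L'^2$ by (11);
- the points with $u_i\ge\frac12$ and $|f|\ge G/2$, of which there are at most $8M_1L'\|f\|_C^2(n+g)/G^2$, because $\mu(u)\le L'$.

For a sufficiently large constant $G$, the last two groups together contain at most $\epsilon w(n+g)\le\epsilon|C|$ points. Since $\gamma(C,D)\ge1-|C\triangle D|/|C|$, the first assertion follows.

Under the conditions of the second assertion, dissolution requires $g>|C|/w-n\ge|C|/(2w)$. Hence $g/(|C|+g)>1/(1+2w)>1-2w$. ∎
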